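\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\title{Secure Bidding under the Activity Rule of the\\ Simultaneous Multiple-Round Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the simultaneous multiple-round auction (SMRA), a bidder avoids all risk of a loss by bidding \emph{securely}. Bousquet, Cai and Vetta showed that secure bidding achieves a welfare ratio of $1+\alpha$ for $\alpha$-near-submodular valuations. Their analysis omits the activity rule used in practice, and they warned that secure bidding may be incompatible with it. We ask what the rule costs. We study its basic form, in which the number of items that a bidder is active on can never increase. Our welfare bounds hold up to additive terms that vanish with the price increment.

For myopic bidders the cost is large. With $m$ items and submodular valuations, truthful, locally optimal and profit-maximizing secure bidding all have welfare ratio $\Omega(\sqrt m)$. Our main result is that this loss is avoidable. There is a secure strategy that obeys the rule, uses no information about the other bidders, and gives a welfare ratio of $O(\alpha)$ when adopted by $\alpha$-near-submodular bidders.

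For an individual bidder, however, a loss is unavoidable. Compare the value she wins with the best profit available at the closing prices, marked up by any fixed factor. For some submodular valuations, every secure strategy that obeys the rule falls short, in some execution, by a factor $\Omega(\log m/\log\log m)$. This is almost tight: for submodular valuations and a markup of $12$, a factor $O(\log m\log\log m)$ is achievable.

\medskip
\noindent{\bf Keywords:} ascending auctions, SMRA, activity rule, secure bidding, welfare guarantee, near-submodular.
\end{abstract}

\section{Introduction}
The SMRA has been used to sell spectrum since 1994. Two of its rules restrict how a bidder may respond to rising prices. The first is that a standing high bid cannot be withdrawn. The second is the \emph{activity rule} of Milgrom and Wilson (see \cite{Mil00}): a bidder who reduces the quantity she bids for loses the right to increase it later.

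For gross substitutes valuations both rules are harmless. A truthful bidder never wishes to withdraw a standing bid \cite{Mil00}, and the size of her demand set does not grow as prices rise \cite{HM05}.

For wider classes, the cost of the first rule is well understood. Fu, Kleinberg and Lavi \cite{FKL12} showed that an ascending process with binding bids obtains half of the optimal welfare for submodular bidders. Bousquet, Cai and Vetta \cite{BCV15} considered $\alpha$-near-submodular bidders, a class that goes back to \cite{LLN06}. They call a bid \emph{secure} if each of its subsets is worth at least its price. They showed that secure bidding is essentially the only way to guarantee individual rationality, and that profit-maximizing secure bidding has welfare ratio at most $1+\alpha$. Both welfare proofs show that every bidder is approximately content at the closing prices, and then sum over the bidders. Lehmann \cite{Leh20} gives a general treatment of such approximate equilibria.

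These guarantees do not take the second rule into account. It is known that quantity-based activity rules can prevent truthful bidding, and that they encourage \emph{parking}, that is, bidding on items in order to preserve eligibility. This has led to rules based on revealed preference \cite{ACM06,AB20,HBPZ10}. Eligibility management in the SMRA has also been studied by simulation \cite{PBC23}. But we know of no worst-case welfare guarantee under the activity rule, even for submodular bidders. Indeed, \cite{BCV15} ends by observing that secure bidders favour small bids, which is exactly what the rule penalizes. So how much is lost, by society and by the bidder herself, if she must bid securely \emph{and} obey the activity rule?

\subsection{Our Results}
There is a set $\Omega$ of $m$ items, and prices rise in increments of $\epsilon$. Each bidder $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$. Write $v(X\mid A)=v(A\cup X)-v(A)$. For $\alpha\ge1$, a valuation is \emph{$\alpha$-near-submodular} if $v(x\mid B)\le\alpha\cdot v(x\mid A)$ for every item $x$ and all $A\subseteq B$. The case $\alpha=1$ is submodularity. The welfare of an allocation $\mathcal S=(S_1,\dots,S_n)$ is $\omega(\mathcal S)=\sum_i v_i(S_i)$. Throughout, $\mathcal S$ is the auction allocation, $\mathcal S^*$ is an optimal one, and the welfare ratio is $\omega(\mathcal S^*)/\omega(\mathcal S)$.

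Unless we say otherwise, the activity rule is the following: a bidder may start on any set of items, but the number of items she is active on can never increase. Our first result, proved in Section~\ref{sec:bad}, is that the rule destroys the guarantees for all three strategies analysed in \cite{BCV15}.

\begin{theorem}\label{thm:myopic}
Under the activity rule, truthful, locally optimal and profit-maximizing secure bidding have worst-case welfare ratio $\Omega(\sqrt m)$, even for submodular bidders and arbitrarily small $\epsilon$. For truthful submodular bidders this is tight: $\omega(\mathcal S^*)\le(1+4\sqrt m)(\omega(\mathcal S)+\epsilon m)$.
\end{theorem}

Our main result, proved in Section~\ref{sec:parking}, is that the welfare can be recovered up to a constant factor. The auction is unchanged and the bidders take no risk.

\begin{theorem}\label{thm:main}
There is a secure strategy that obeys the activity rule, depends only on the bidder's valuation, her provisional sets and the prices, and has the following property. Suppose that a set $I$ of $\alpha$-near-submodular bidders use it, and that all other bidders finish with non-negative utility. Then, in every execution,
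\[
\sum_{i\in I}v_i(S_i^*)\ \le\ (1+56\alpha)\cdot\omega(\mathcal S)+16\alpha\epsilon m .
\]
\end{theorem}

So if all bidders use the strategy, the welfare ratio is at most $1+56\alpha$, up to the additive term. The linear dependence on $\alpha$ in the theorem is necessary. Section~\ref{sec:tight} shows this, and extends the theorem to items with unequal eligibility points at a loss depending on the number of point classes. As in \cite{BCV15}, we analyse a prescribed strategy and do not claim that it is an equilibrium.

It is natural to try to prove Theorem~\ref{thm:main} one bidder at a time. Let $p$ be the closing prices and let $\bar p(X)=p(X)+\epsilon|X|$. Call a strategy \emph{$(a,b)$-competitive} if, in every execution, the set $S$ won by the bidder satisfies
\[
a\cdot v(S)\ \ge\ v(X)-b\cdot\bar p(X)\qquad\text{for all }X\subseteq\Omega .
\]
Without the activity rule, the argument in \cite{BCV15} shows that profit-maximizing secure bidding is $(1,\alpha)$-competitive. In Section~\ref{sec:individual} we prove that with the rule no constants suffice.

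\begin{theorem}\label{thm:lower}
For all positive integers $a$ and $b$ there is a submodular valuation on $2^{O(ab^2\log(2ab))}$ items for which, when $\epsilon$ is small enough, no secure strategy that obeys the activity rule is $(a,b)$-competitive. This holds even if the other bidders also bid securely and obey the rule.
\end{theorem}

For fixed $b$, this forces $a=\Omega(\log m/\log\log m)$. That bound is almost tight.

\begin{theorem}\label{thm:upper}
Every submodular bidder has a secure strategy that obeys the activity rule and is $(O(\log m\log\log m),\,12)$-competitive.
\end{theorem}

Thus the conflict anticipated in \cite{BCV15} is real for the individual bidder, but it need cost society only a constant factor.

\section{The SMRA with an Activity Rule}
We use the model of \cite{BCV15}. At the start of round $t=0,1,\dots$, item $x$ has price $p^t_x$, and bidder $i$ is the standing high bidder on her \emph{provisional set} $S_i^t$. Initially all prices are zero and all provisional sets are empty. Bidder $i$ bids on a set $T_i^t\subseteq\Omega\setminus S_i^t$. If an item receives a bid, its price rises by $\epsilon$ and one of those who bid on it becomes its standing high bidder. Otherwise its price and standing high bidder are unchanged. Our upper bounds hold however ties are broken.

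The auction ends after a round with no bids, and each bidder buys her provisional set. Every item with a positive price is sold. Hence, if all utilities are non-negative,
\begin{equation}\label{eq:revenue}
p(\Omega)\le\omega(\mathcal S).
\end{equation}

\subsection{Bidding under the Activity Rule}
Bidder $i$ is \emph{active} on the set $A_i^t=S_i^t\cup T_i^t$. Her \emph{eligibility} is $m$ in round $0$ and $|A_i^{t-1}|$ in round $t\ge1$. The activity rule requires that $|A_i^t|$ is at most her eligibility.

Her \emph{offer} on $x$ is $p_x^t$ if $x\in S_i^t$, and $p_x^t+\epsilon$ if $x\in T_i^t$. Her bid is \emph{secure} if, for every $Q\subseteq A_i^t$, her offers on $Q$ sum to at most $v_i(Q)$. The \emph{profit} of the bid is $v_i(A_i^t)$ minus her total offer.

Among the bids that the rule allows, a \emph{truthful} bidder chooses one of maximum profit, and a \emph{profit-maximizing secure} bidder chooses a secure one of maximum profit. A \emph{locally optimal} bidder chooses one that no allowed addition, deletion or swap of a single item improves.

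\subsection{A Bad Example}\label{sec:bad}
\begin{proof}[of Theorem~\ref{thm:myopic}]
Take $k$ bidders, a common item $z$, and a private set $X_i$ of $k$ items for each bidder. So $m=k^2+1$. Let $v_i(Q)=2k$ if $z\in Q$, and $v_i(Q)=|Q\cap X_i|$ otherwise. This function is budget-additive, hence submodular. Let $\epsilon<1$.

In round $0$, a bid without $z$ is improved by adding $z$, and a bid containing $z$ is improved by deleting any other item. So $\{z\}$ is the only locally optimal bid. It is therefore the truthful bid, and it is secure. Under all three strategies every bidder drops to eligibility one, and the final welfare is less than $3k$. The optimal welfare is at least $k^2$.

For the upper bound, consider truthful submodular bidders. Each $x\in T_i^t$ has $v_i(x\mid A_i^t\setminus x)\ge p_x^t+\epsilon$, because deleting $x$ is allowed. By submodularity and induction on $t$, every bid is secure. So (\ref{eq:revenue}) holds. We need two further inequalities.

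First, the profit of bidder $i$ in round $0$ is at least $v_i(\Omega)-\epsilon m$. She may always repeat her previous active set, and this raises her offer on $x$ by at most $2(p_x^{t+1}-p_x^t)$. So her final profit is at least $v_i(\Omega)-\epsilon m-2p(\Omega)$, which gives
\[
v_i(\Omega)\le3\omega(\mathcal S)+\epsilon m.
\]
Second, let $t$ be the last round in which $|S_i^t|$ is less than her eligibility. Her active set never changes afterwards, so $A_i^t=S_i$. In round $t$ she could have bid on any single item $x\notin S_i$ instead. Therefore $v_i(x)\le v_i(S_i)+\bar p(x)$ for every $x$, and so
\[
v_i(S_i^*)\le|S_i^*|\cdot v_i(S_i)+\bar p(S_i^*).
\]
Apply the first inequality to the at most $\sqrt m$ bidders with $|S_i^*|>\sqrt m$, and the second to the others. Summing gives the stated bound. \qed
\end{proof}

\section{Guarantees under Secure Parking}\label{sec:parking}
The example suggests that a bidder should stay active on many cheap items. She must also compete for valuable items, in case the auction ends. But a standing bid on a valuable item can make bids on many cheap substitutes insecure. She then loses eligibility, and may lose the valuable item as well.

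Our strategy makes such an episode costly for whoever takes the item. Once her bid on an item has gone unchallenged for a round, the bidder defends the item until its price has at least doubled. The losses of all bidders can then be charged to the item's final owner through a geometric series. Charging displaced elements in this way is a familiar device, for example in streaming algorithms for weighted matching \cite{FKMSZ05}.

\subsection{The Strategy}
Fix a bidder with valuation $v$. She represents her eligibility by $m$ \emph{tokens}, all initially free. She keeps at most one token on each item, and is active exactly on these \emph{occupied} items. So she bids on every occupied item outside her provisional set.

When she puts a token on an item, she gives it a \emph{limit} and one of four \emph{colours}. We call this a \emph{placement}. It is \emph{in force} until it is released, which frees the token. Placements made at different times are distinct, even if they are on the same item. For a set $Q$ of placements, $y(Q)$ is the sum of their limits and $v(Q)$ is the value of their items. We call $Q$ \emph{safe} if
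\[
4y(Q')\le v(Q')\qquad\text{for all }Q'\subseteq Q .
\]

Let $\ell_k=2^{k+1}\epsilon$ for $k\ge0$. For a colour $c$ and a \emph{reserve} $h\in\{\ell_0,\ell_1,\dots\}$, the following procedure proposes a set of placements in round $t$.

\medskip
\noindent\underline{$\mathrm{Scan}(c,h)$}: Consider the unoccupied items in non-decreasing order of price. Give item $x$ the colour $c$ and the limit $\max\{h,\,2(p_x^t+\epsilon)\}$. Accept it if it forms a safe set together with the items already accepted and the placements of colour $c$ in force.

\medskip
The \emph{current colours} are $1$ and $2$ in even rounds, and $3$ and $4$ in odd rounds.

\medskip
\noindent\underline{Secure parking}: Suppose the bidder has $f\ge1$ free tokens at the start of round $t$. Let $h_t$ be the smallest reserve at which the scans of both current colours accept at most $f$ items each. It exists because a large enough reserve rejects everything.
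\begin{itemize}
\item If $h_t=\ell_0$, she makes the placements of $\mathrm{Scan}(c,h_t)$ for one current colour $c$. She discards the remaining free tokens.
\item If $h_t>\ell_0$, then $\mathrm{Scan}(c',h_t/2)$ accepts more than $f$ items for some current colour $c'$. Let $c$ be the other current colour. She makes the placements of $\mathrm{Scan}(c,h_t)$. She then parks all remaining free tokens, using placements proposed by $\mathrm{Scan}(c',h_t/2)$ on items that are still unoccupied.
\end{itemize}
All scans are computed before any token is placed. In both cases we call $\mathrm{Scan}(c,h_t)$ the \emph{main scan} of the round.

A new placement is \emph{uncommitted}. At the end of every round, including the last, she reviews the placements in force.
\begin{itemize}
\item An uncommitted placement is released if she is not the standing high bidder on its item. Otherwise it becomes \emph{committed} if nobody bid on the item in this round.
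\item A committed placement is released if she is not the standing high bidder on its item and the new price plus $\epsilon$ exceeds its limit.
\end{itemize}

A placement made in round $t$ is released or committed by the end of round $t+1$. So, at the start of any round, \emph{every placement in force with a current colour is committed}. This is why the colours alternate.

The strategy does not use $\alpha$. For submodular $v$, testing safety is a submodular minimization problem, so each round takes time polynomial in $m$ and $\log(v(\Omega)/\epsilon)$ with value queries \cite{GLS88}.

\subsection{A Rationality Guarantee}
\begin{lemma}\label{lem:secure}
For any monotone valuation, secure parking obeys the activity rule and is secure. Moreover, $y(Q)\le v(Q)$ for every set $Q$ of placements in force at the same time.
\end{lemma}
\begin{proof}
In each round every token that has not been discarded is on an item, so activity never increases. The placements in force of any one colour form a safe set, since scans and releases preserve safety. Split $Q$ into its colour classes $Q_1,\dots,Q_4$. Then $y(Q)\le\frac14\sum_c v(Q_c)\le v(Q)$. An offer never exceeds the corresponding limit, so every bid is secure. \qed
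\end{proof}

\subsection{A Welfare Guarantee}
Let $F_i$ be the set of placements of bidder $i$ in force in the last round. Nobody bids in that round, so none of them is released and their items are exactly $S_i$. By Lemma~\ref{lem:secure}, $y(F_i)\le v_i(S_i)$. Let $\Gamma_i$ be the total limit of all her placements that were \emph{ever} committed.

\begin{lemma}\label{lem:commit}
Under the assumptions of Theorem~\ref{thm:main}, $\sum_{i\in I}\Gamma_i\le2\omega(\mathcal S)$.
\end{lemma}
\begin{proof}
Fix an item $x$. At most one placement on $x$ becomes committed in each round. Suppose one does so at the end of round $t$. It was made in round $t-1$, so its limit is at least $2(p_x^{t-1}+\epsilon)=2p_x^t$.

Consider any placement on $x$ that was committed earlier, by any bidder in $I$. It is not in force in round $t$: the standing high bidder has only one token on $x$, and any other owner would have bid on $x$. So it was released when the price plus $\epsilon$ exceeded its limit. Limits and prices are multiples of $\epsilon$, so its limit is at most $p_x^t$.

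Thus the limits of successive committed placements on $x$ at least double, and their sum is at most twice the last of them. The last one is either in force at the end or has limit at most $p_x$. It is therefore at most the limit of the winner's final placement on $x$ if the winner is in $I$, and at most $p_x$ otherwise. Summing over the items gives
\[
\sum_{i\in I}\Gamma_i\ \le\ 2\sum_{i\in I}y(F_i)+2\sum_{i\notin I}p(S_i)\ \le\ 2\omega(\mathcal S).
\]
\qed
\end{proof}

Next we need a way to combine rejections that occur at different times. Write $Q+x$ for the items of $Q$ together with $x$. We say that a set $Q$ of placements \emph{$\beta$-blocks $x$ at $\lambda$} if
\[
v(Q+x\mid Q')\le\beta\cdot\big(y(Q\setminus Q')+\lambda\big)\qquad\text{for all }Q'\subseteq Q .
\]

\begin{lemma}\label{lem:block}
Let $v$ be $\alpha$-near-submodular, and suppose that $Q_x$ $\beta$-blocks $x$ at $\lambda_x$ for each $x\in Y$. Then, for any set $Z$ of placements,
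\[
v(Y\mid Z)\ \le\ \alpha\beta\Big(\sum_{x\in Y}\lambda_x+y\Big(\bigcup_{x\in Y}Q_x\setminus Z\Big)\Big).
\]
\end{lemma}
\begin{proof}
Adding items one at a time shows that $v(X\mid B)\le\alpha\cdot v(X\mid A)$ for every set $X$ and all $A\subseteq B$. Now start with the items of $Z$, and add the sets $Q_x+x$ one after another. When we reach $x$, let $Q'$ consist of the placements in $Q_x$ that belong to $Z$ or to an earlier set $Q_{x'}$. The items of $Q'$ are already present, so the value rises by at most
\[
\alpha\cdot v(Q_x+x\mid Q')\ \le\ \alpha\beta\big(y(Q_x\setminus Q')+\lambda_x\big).
\]
The sets $Q_x\setminus Q'$ partition $\bigcup_x Q_x\setminus Z$, so the lemma follows by summing. \qed
\end{proof}

\begin{lemma}\label{lem:one}
Consider an $\alpha$-near-submodular bidder who uses secure parking, and define $S$, $F$ and $\Gamma$ for her as above. For every $X\subseteq\Omega$,
\[
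v(X)\ \le\ v(S)+4\alpha\big(4\bar p(X)+8y(F)+\Gamma\big).
\]
\end{lemma}
\begin{proof}
Let $\tau_k$ be the last round $t$ in which she has a free token and $h_t\le\ell_k$. Round $0$ qualifies because she then has $m$ free tokens. So $\tau_k$ exists, and $\tau_0\le\tau_1\le\cdots$. Let $N_k$ be the number of placements in $F$ with limit at least $\ell_k$. Summing a geometric series for each placement in $F$ gives
\begin{equation}\label{eq:geom}
\sum_k\ell_kN_k\le2y(F).
\end{equation}

\begin{claim}
Of the placements in force in round $\tau_k$, at most $N_k$ have limit at least $\ell_k$ or lie on an item outside $S$.
\end{claim}
To see this, note that every later round $t$ with a free token has $h_t\ge2\ell_k>\ell_0$. In such a round no token is discarded, and every new limit is at least $h_t/2\ge\ell_k$. Now follow the token of a placement counted in the claim. If it is ever freed, it finishes with limit at least $\ell_k$. If it is never freed, its item is in $S$, so its limit was already at least $\ell_k$. This proves the claim.

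For $x\in X\setminus S$, let $k(x)$ be the smallest $k$ such that
\[
\ell_k\ge2\bar p(x)\qquad\text{and}\qquad x\notin A^{\tau_k}.
\]
It exists: for large $k$, round $\tau_k$ is the last round with a free token, and then $A^{\tau_k}=S$.

If $k(x)$ is the smallest index that satisfies the first condition, then $\ell_{k(x)}\le4\bar p(x)$. Otherwise $x$ is occupied in round $\tau_{k(x)-1}$, and by the claim there are at most $N_{k-1}$ such items with $k(x)=k$. Hence
\begin{equation}\label{eq:levels}
\sum_{x\in X\setminus S}\ell_{k(x)}\ \le\ 4\bar p(X)+\sum_{k\ge1}\ell_kN_{k-1}\ \le\ 4\bar p(X)+4y(F).
\end{equation}

Let $k=k(x)$. The main scan of round $\tau_k$ considered $x$, gave it a limit of at most $\ell_k$, and rejected it. So there is a safe set $Q_x$ with
\[
v(Q_x+x)<4\big(y(Q_x)+\ell_k\big).
\]
Subtracting $v(Q')\ge4y(Q')$, for $Q'\subseteq Q_x$, shows that $Q_x$ $4$-blocks $x$ at $\ell_k$.

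Each member of $Q_x$ is of one of two kinds. Either it was in force with a current colour at the start of the round, or it was accepted before $x$ in the same scan. Placements of the first kind are committed, so over all $x$ their total limit is at most $\Gamma$.

Take a placement of the second kind, and let its limit lie in $[\ell_j,2\ell_j)$. By the order of the scan its limit is at most $\ell_k$, so $j\le k$ and $\tau_j\le\tau_k$. Its limit is also at least the reserve of the round, so $h_{\tau_k}\le\ell_j$ and $\tau_j\ge\tau_k$. It is therefore in force in round $\tau_j$. By the claim there are at most $N_j$ such placements for each $j$, over all $x$ together. Using (\ref{eq:geom}),
\begin{equation}\label{eq:blockers}
y\Big(\bigcup_x Q_x\Big)\ \le\ \Gamma+\sum_j2\ell_jN_j\ \le\ \Gamma+4y(F).
\end{equation}
Apply Lemma~\ref{lem:block} with $Y=X\setminus S$, $Z=F$ and $\beta=4$, and substitute (\ref{eq:levels}) and (\ref{eq:blockers}). \qed
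\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:secure} the strategy is secure and obeys the rule. Apply Lemma~\ref{lem:one} to each $i\in I$ with $X=S_i^*$, and sum. By (\ref{eq:revenue}), $\sum_i\bar p(S_i^*)\le\omega(\mathcal S)+\epsilon m$. Together with $y(F_i)\le v_i(S_i)$ and Lemma~\ref{lem:commit}, this gives
\[
\sum_{i\in I}v_i(S_i^*)\ \le\ \omega(\mathcal S)+4\alpha\big((4+8+2)\,\omega(\mathcal S)+4\epsilon m\big).
\]
\qed
\end{proof}

\subsection{Tightness and Unequal Eligibility Points}\label{sec:tight}
No secure strategy can replace $1+56\alpha$ in Theorem~\ref{thm:main} by $o(\alpha)$. Let $I$ consist of one bidder with $v(Q)=1+\alpha(|Q|-1)$ for $Q\ne\emptyset$, a valuation taken from \cite{BCV15}. For each item add two truthful bidders who value only that item, at $2$. For $\epsilon<1$ every closing price exceeds $1$, so a secure bidder with valuation $v$ wins nothing. The welfare is $2m$, whereas $v(\Omega)=1+\alpha(m-1)$.

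In practice item $x$ carries $\pi(x)>0$ eligibility points, and the rule may allow some slack $\eta\ge0$. It then requires $\pi(A_i^t)\le(1+\eta)\,\pi(A_i^s)$ for all $s<t$.

\begin{corollary}
Suppose the items can be split into $D$ classes, within each of which the points differ by a factor of at most $1+\eta$. Then Theorem~\ref{thm:main} holds for this rule, with $\alpha D$ in place of $\alpha$ in the bound.
\end{corollary}
\begin{proof}
Run a separate copy of the strategy on each class, with $4D$ in place of $4$ in the definition of a safe set. The number of occupied items in each class never increases, so the rule is obeyed. There are $4D$ colours in all, so the security argument of Lemma~\ref{lem:secure} applies. Lemma~\ref{lem:commit} is unchanged. Inequalities (\ref{eq:levels}) and (\ref{eq:blockers}) hold for each class and can be summed. Now apply Lemma~\ref{lem:block} once, with $\beta=4D$. \qed
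\end{proof}

For $\eta>0$ one can always take $D\le1+\log_{1+\eta}(\pi_{\max}/\pi_{\min})$.

\section{Guarantees for an Individual Bidder}\label{sec:individual}
The term $\Gamma$ in Lemma~\ref{lem:one} is bounded only after summing over all bidders. We now show that no secure strategy satisfies such an inequality without it.

\subsection{An Impossibility Result}
We construct items of $L$ types, with decreasing values. In phase $k$ the bidder must hold many items of type $k$, or else she will lack the eligibility to buy them when they are needed. The other bidders then arrange that the items she is left holding, from all the phases, are close substitutes.

\begin{proof}[of Theorem~\ref{thm:lower}]
Set
\[
K=8b,\qquad \theta=2/K,\qquad q=8aK^2,\qquad L=2aK^2+1 .
\]

\paragraph{The valuation.}
Let $C=[K]\times[q]$ be a set of \emph{cells}, and call the cells $(1,d)$ \emph{special}. For $d,e\in[q]$, define the \emph{star}
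\[
\sigma(d,e)=\{(1,d)\}\cup\{(c,e):2\le c\le K\}.
\]
A star has $K$ cells, exactly one of them special. Any fixed cell lies in a uniformly random star with probability $1/q$.

Give $C^L\times[0,1)$ the product $\mu$ of counting measure and length. For $j\in[L]$, an item of \emph{type $j$} is any set
\[
\sigma_1\times\dots\times\sigma_{j-1}\times\{c_j\}\times\dots\times\{c_L\}\times J,
\]
where the $\sigma_i$ are stars, $c_j$ is a special cell, $c_{j+1},\dots,c_L$ are arbitrary cells, and $J$ is one of the $q^j$ intervals $[rq^{-j},(r+1)q^{-j})$. Its measure is $s_j=K^{j-1}q^{-j}$, so $s_j=(K/q)s_{j-1}$. There is also one worthless dummy item.

Let $v(Q)$ be the measure of the union of the items in $Q$. This is a coverage function, hence submodular. There are at most $1+Lq^{3L}=2^{O(ab^2\log(2ab))}$ items. Let $\epsilon\le\theta s_L/3$. Suppose, for a contradiction, that our bidder has a secure $(a,b)$-competitive strategy that obeys the rule.

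\paragraph{The opponents.}
There is a large supply of opponents with very high additive values. They bid against each other on the dummy item until they are needed. To raise the price of $x$ to a target, two of them who are not standing on the dummy item switch to $x$. Each bids on $x$ whenever he is not its standing high bidder. Once the target is reached, they never bid again. These opponents are secure and obey the activity rule.

They begin by raising the price of every non-dummy item $x$ to the first multiple of $\epsilon$ that is at least $\theta v(x)$. Afterwards they bid on $x$ only to \emph{delete} it, that is, to raise its price above $v(x)$. Our bidder is secure, so she cannot be active on a deleted item or on the dummy item. If she holds any other item, she keeps it until the opponents delete it. So she raises its price at most once, and every undeleted item satisfies
\begin{equation}\label{eq:prices}
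\theta v(x)\le p_x\qquad\text{and}\qquad p_x+\epsilon\le2\theta v(x).
\end{equation}

\paragraph{Running the auction.}
The opponents maintain a \emph{region}, initially $C^L\times[0,1)$. Whenever it shrinks, they delete all items not contained in it. Phase $k=1,\dots,L$ has two steps.
\begin{enumerate}
\item Choose $e_k\in[q]$. Restrict coordinate $k$ of the region to the special cells and the cells $(c,e_k)$. After the deletions, wait for one round.
\item Choose $d_k\in[q]$. Restrict coordinate $k$ to $\sigma(d_k,e_k)$.
\end{enumerate}
Let $A$ be our bidder's active set in the waiting round of phase $k$. At the end of that round she holds all of $A$, and her eligibility is $|A|$. Split $A$ by type into $A_{<k}$, $A_k$ and $A_{>k}$.

At this moment, the part of the region whose $k$th coordinate is special has measure
\[
M_k=K^{k-1}\cdot q\cdot(qK)^{L-k}=K^{L-1}q^{L-k+1}.
\]
It is partitioned by the set $X$ of undeleted items of type $k$. The rest $R$ of the region has measure $(K-1)M_k/q\le M_k$.

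\begin{claim}
$s_k|A_k|\ge M_k/(4a)$.
\end{claim}
Consider the continuation in which the opponents delete all items of type less than $k$ and then stop bidding. Our bidder keeps $A_k\cup A_{>k}$. By the activity rule she wins at most $|A_{<k}|$ other items, each worth at most $s_k$. By (\ref{eq:prices}), $b\cdot\bar p(X)\le2b\theta M_k=M_k/2$. So competitiveness gives
\begin{equation}\label{eq:threat}
s_k|A_{<k}|+s_k|A_k|+v(A_{>k})\ \ge\ \frac{M_k}{2a}.
\end{equation}
Security and (\ref{eq:prices}) give $\theta s_{k-1}|A_{<k}|\le v(A_{<k})\le2M_k$. Thus
\[
s_k|A_{<k}|\le K^2M_k/q=M_k/(8a).
\]
An undeleted item of type greater than $k$ has a star in coordinate $k$, so only a $1/K$ fraction of it lies outside $R$. Using security again,
\[
v(A_{>k})\ \le\ \mu(R)+\frac1K\sum_{x\in A_{>k}}v(x)\ \le\ \mu(R)+\frac{v(A_{>k})}{K\theta}\ =\ \mu(R)+\frac{v(A_{>k})}2 .
\]
So $v(A_{>k})\le2\mu(R)\le M_k/(8a)$. The claim now follows from (\ref{eq:threat}).

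Fix the tie-breaking and any random choices of our bidder. Let the opponents choose all $d_k$ and $e_k$ independently and uniformly. The set $A_k$ of phase $k$ is determined before $d_k$ and the later stars are drawn. So each of its items lies in the final region with probability $q^{-(L-k+1)}$, and in that case she still holds it after phase $L$.

By the claim, for some outcome she holds a set $Q$ of items, all inside the final region, with
\[
\sum_{x\in Q}v(x)\ \ge\ \sum_{k=1}^L\frac{M_k}{4a}\,q^{-(L-k+1)}\ =\ \frac{LK^{L-1}}{4a}.
\]
By (\ref{eq:prices}), $p(Q)\ge LK^{L-2}/(2a)>K^L$. But the final region has measure $K^L$, so $v(Q)\le K^L$. This contradicts security. \qed
\end{proof}

\subsection{Tightness of the Impossibility Result}
In this construction, bids on valuable items use up the room for secure bids on cheaper ones. The following strategy sets aside a little room for every price scale.

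\begin{proof}[of Theorem~\ref{thm:upper}]
Assume $m\ge2$. Let $w=\lceil\log_2m\rceil$ and $u=v/6$. We again use tokens, now without colours or commitments. A placement of \emph{level} $j$ has limit $\ell_j$ and belongs to \emph{band} $\lfloor j/w\rfloor$. Define
\[
\kappa_j=2-\frac{j\bmod w}{w}\ \in\ (1,2].
\]
A set of placements is \emph{feasible} if $y(Q)\le\kappa_i\,u(Q)$ for every non-empty subset $Q$ that lies in one band, where $i$ is the lowest level in $Q$.

\paragraph{The strategy.}
The bidder starts with $m+1$ free tokens. In each round she handles her free tokens one at a time, and we call each such operation a \emph{step}. In a step she looks for an unoccupied item $x$ and a level $j$ with $p_x^t+\epsilon\le\ell_j$ that keep the placements in force feasible. She makes such a placement with $j$ as large as possible. If there is none, she discards the token. A placement is released when she is not the standing high bidder on its item and the price plus $\epsilon$ exceeds its limit.

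This obeys the activity rule. For security, let $Q$ be a set of placements in force, with largest limit $y_{\max}\le2u(Q)$. The band of $y_{\max}$ and the band below it contribute at most $2u(Q)$ each to $y(Q)$. Every other limit is at most $y_{\max}/m$. So $y(Q)\le6u(Q)=v(Q)$.

\paragraph{Blocked items.}
Define $F$ and $N_j$ as in Lemma~\ref{lem:one}, so that $\sum_j\ell_jN_j\le2v(S)$. Let $\tau_j$ be the last step at which a token is discarded or placed below level $j$. It exists because a token is discarded in round $0$. Let $P_j$ be the set of placements in force just before step $\tau_j$. Every token of $P_j$ that is later freed finishes at level at least $j$. Therefore:
\begin{itemize}
\item[(a)] for $i\le j$, at most $N_i$ placements in $P_j$ have level at least $i$;
\item[(b)] at most $N_j$ placements in $P_j$ lie on items outside $S$.
\end{itemize}

Fix $X\subseteq\Omega$. For $x\in X\setminus S$, let $k(x)$ be the smallest $j$ such that $\ell_j\ge\bar p(x)$ and $x$ is unoccupied in $P_j$. It exists because $\tau_j$ is the very last step when $j$ is large. Using (b), the argument for (\ref{eq:levels}) gives
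\begin{equation}\label{eq:levels2}
\sum_{x\in X\setminus S}\ell_{k(x)}\le2\bar p(X)+4v(S).
\end{equation}
Let $j=k(x)$. At step $\tau_j$ it was infeasible to place the token on $x$ at level $j$. So there is a set $Q_x\subseteq P_j$ in the band of $j$ with $y(Q_x)+\ell_j>\kappa_i\,u(Q_x+x)$, where $i\le j$ is the lowest level among $Q_x$ and the new placement. Every $Q'\subseteq Q_x$ has $y(Q')\le\kappa_i\,u(Q')$. Hence
\begin{equation}\label{eq:reject}
\kappa_i\,u(Q_x+x\mid Q')<y(Q_x\setminus Q')+\ell_j .
\end{equation}
In particular, $Q_x$ $6$-blocks $x$ at $\ell_j$. Let $d(x)\le w$ be the power of two with $d(x)\le j-i+1<2d(x)$.

\paragraph{Removing the large placements.}
For each level $j$ and each power of two $d\le w$, set $\gamma_{j,d}=\kappa_j+(d-\frac32)/w$. Consider the placements of $P_j$ that lie in the band of $j$ and have level greater than $j-2d$. Let $Z_{j,d}$ minimize $\gamma_{j,d}\,u(Z)-y(Z)$ over all sets $Z$ of these placements.

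Comparison with the empty set gives $y(Z_{j,d})\ge\gamma_{j,d}\,u(Z_{j,d})$. By feasibility, the members of $Z_{j,d}$ above level $j$ have total limit at most $(\kappa_j-1/w)\,u(Z_{j,d})$. So the others have total limit at least $\frac{d}{2w}u(Z_{j,d})$. By (a),
\[
u(Z_{j,d})\ \le\ \frac{2w}{d}\sum_{r\ge0:\ j-2d<r\le j}\ell_rN_r .
\]
For fixed $d$, each $r$ appears for at most $2d$ values of $j$. So, by subadditivity, the union $Z^*$ of all the sets $Z_{j,d}$ satisfies
\begin{equation}\label{eq:Z}
v(Z^*)=6u(Z^*)\ \le\ 48w(1+\log_2w)\cdot v(S).
\end{equation}

Now take $x\in X\setminus S$ with $j=k(x)$ and $d=d(x)$. Write $Z=Z_{j,d}$, $\gamma=\gamma_{j,d}$ and $g=u(Q_x+x\mid Z)$. The set $Z\cup Q_x$ is a candidate in the minimization that defines $Z$, so
\[
y(Q_x\setminus Z)\le\gamma\,u(Q_x\mid Z)\le\gamma g .
\]
Also $2\ge\kappa_i=\kappa_j+(j-i)/w\ge\gamma+\frac1{2w}$. By submodularity, and (\ref{eq:reject}) with $Q'=Q_x\cap Z$,
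\[
\Big(\gamma+\frac1{2w}\Big)g<y(Q_x\setminus Z)+\ell_j .
\]
Together these give $g<2w\ell_j$. So every placement in $Q_x\setminus Z^*$ has limit at most $4w\ell_j$.

By (a), the union of the sets $Q_x\setminus Z^*$ with $k(x)=j$ has total limit at most $4w\ell_jN_j+\sum_r\ell_rN_r$, where $r$ ranges over the levels below $j$ in its band. Summing over $j$,
\begin{equation}\label{eq:rest}
y\Big(\bigcup_xQ_x\setminus Z^*\Big)\ \le\ 5w\sum_j\ell_jN_j\ \le\ 10w\cdot v(S).
\end{equation}

Finally, apply Lemma~\ref{lem:block} with $\alpha=1$, $\beta=6$, $Y=X\setminus S$ and $Z=F\cup Z^*$. By (\ref{eq:levels2}), (\ref{eq:Z}) and (\ref{eq:rest}),
\[
v(X)\ \le\ \big(25+60w+48w(1+\log_2w)\big)\cdot v(S)+12\,\bar p(X).
\]
\qed
\end{proof}

For fixed $b\ge12$, Theorems~\ref{thm:lower} and~\ref{thm:upper} leave a gap of $O((\log\log m)^2)$ in the individual guarantee. For welfare, we have not optimized the constant $56$. We also do not know whether a ratio of $O(\alpha)$ is possible for arbitrary eligibility points, with no dependence on the number of point classes.

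\end{document}
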